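# A Differentiable Exact Penalty Function for Degenerate Nonlinear Programming and the Limits of Its Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu showed that quadratic growth and the Mangasarian-Fromovitz constraint qualification make the nondifferentiable $L_\infty$ penalty function exact, although every classical augmented Lagrangian may fail. We determine how much smoothness can be recovered. For $C^2$ data with bounded Hessians, we construct a $C^1$ function with the same stationary points and minimizers as the $L_\infty$ penalty function. Its value at a point uses only function values and gradients at that point, and no linear independence is needed. If the Hessians are Lipschitz, its gradient is locally Lipschitz. For quadratic data with $m$ constraints and Lagrangian Hessians bounded by $L$, the Lipschitz constant is at most $9L\sqrt{1+\ln(m+1)}$. We prove that, in the worst case, every exact penalty formula using the same information has a constant of this order, even on convex programs in three variables. We also construct a smooth program for which no $C^2$ function is exact at all local minimizers.

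## 1. Introduction

A nonlinear program (NLP) is degenerate when the gradients of its active constraints are linearly dependent. Anitescu [1] studied such programs under the Mangasarian-Fromovitz constraint qualification (MFCQ) and the quadratic growth condition (QG). He proved that the solution is an isolated stationary point and a strict local minimizer of the $L_\infty$ penalty function. He also gave an example whose solution is not a local minimizer of any classical augmented Lagrangian. The standard differentiable exact penalty functions assume linear independence, so they do not cover his example either.

This leaves open whether degeneracy forces a nondifferentiable merit function. We show that it does not, and we find where the improvement stops.

1. For $C^2$ data there is an explicit $C^1$ penalty function, built from first derivatives, that is exact near any point satisfying MFCQ once its two parameters are large. It is $C^{1,1}$ when the Hessians are Lipschitz (Theorem 1 and Corollary 1).
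2. For quadratic data, its gradient has Lipschitz constant $O(L\sqrt{\log m})$, whatever the dimension and the conditioning of the constraint Jacobian. No formula built from values and first derivatives has a better worst-case order (Theorem 2). For other penalty functions of maximum type, we bound the best constant above and below by the same geometric quantity (Theorem 3).
3. In general $C^{1,1}$ cannot be replaced by $C^2$, whatever information is used (Theorem 4).

Under MFCQ and QG, with Lipschitz Hessians, the gradient method on the new function converges locally at a linear rate (Theorem 5).

### 1.1. Earlier Work, Setting, and Notation

We consider

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$, and its derivatives are taken in $x$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

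MFCQ holds at a feasible point $x^*$ if some $u$ satisfies $\nabla g_i(x^*)^Tu<0$ for all active $i$. QG holds if, for some $\sigma>0$, we have $f(x)\ge f(x^*)+\sigma|x-x^*|^2$ at all feasible $x$ near $x^*$. For a penalty function, QG means the same inequality at all nearby $x$.

For a compact convex set $\Lambda\subset\mathbb R^m$ with nonempty interior, put

$$\phi(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda),\qquad \partial\phi(x)=\{\nabla\mathcal L(x,\lambda):\lambda\in\Lambda,\ \mathcal L(x,\lambda)=\phi(x)\}.$$

A point is stationary for $\phi$ if $0\in\partial\phi(x)$. The main case is

$$\Lambda_\infty=\Big\{\lambda\ge0:\sum_i\lambda_i\le c\Big\},\qquad \phi=f+cP,\qquad P=\max\{0,g_1,\dots,g_m\}.$$

Our curvature assumption, with $L>0$, is

$$|\nabla^2\mathcal L(x,\lambda)|\le L\qquad\text{for all }x\in\mathbb R^n,\ \lambda\in\Lambda. \tag{2}$$

Corollary 1 dispenses with this global bound.

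A *first-order rule* is an arbitrary function $\Phi$ that assigns to each problem the merit function

$$\Psi(x)=\Phi\big(x,f(x),g(x),\nabla f(x),\nabla g(x)\big).$$

The rule may depend on $n$, $\Lambda$ and $L$. We call $\Psi$ *exact at* a local minimizer $x^*$ of (1) if $\Psi(x^*)=f(x^*)$ and $\nabla\Psi(x^*)=0$. This weak notion serves for lower bounds. Our construction satisfies much more.

Differentiable first-order rules originate with Fletcher [7]. Glad and Polak [8], Di Pillo and Grippo [3], and Lucidi [12] developed them for inequalities; see [4,6] for later work. These constructions use a multiplier estimate that is regular because of linear independence or its conic analogue. The function of Huyer and Neumaier [11] needs weaker assumptions, but it has an extra variable and is singular where that variable vanishes, which is where the solutions lie.

Under (2), the Moreau envelope $\min_y\{\phi(y)+L|y-x|^2\}$ has a $2L$-Lipschitz gradient. It is not a first-order rule, since each evaluation minimizes over the original nonlinear functions. We know of no earlier first-order rule that is differentiable and exact under MFCQ alone.

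Several of our ingredients are known:

- The Lagrangian minus a constant multiple of its squared gradient appears in Han and Mangasarian [10].
- The sandwich argument in Lemma 1 follows the theory of the forward-backward envelope [16].
- Regularizing the multiplier is the idea behind Nesterov's smoothing [13] and stabilized sequential quadratic programming [17].
- Our lower bounds use the link between martingales and uniform smoothness [14]. A logarithmic lower bound for smoothing the maximum of $m$ numbers is given in [15].

The new step in the construction is to let the proximal weight depend on the multiplier. The new step in the lower bounds is to show that an exact rule must smooth a maximum in its gradient arguments.

## 2. A Differentiable Function with the Minimizers of the Exact Penalty Function

Let $\|\cdot\|$ be the norm on $\mathbb R^m$ with unit ball $\frac12(\Lambda-\Lambda)$. Since $\mathcal L$ is affine in $\lambda$, (2) gives

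$$|\nabla^2\mathcal L(x,\mu)-\nabla^2\mathcal L(x,\lambda)|\le L\|\mu-\lambda\|. \tag{3}$$

Fix a continuous function $S:\Lambda\to[0,\bar S]$ such that, for $\lambda,\mu\in\Lambda$ and $t\in[0,1]$,

$$S((1-t)\lambda+t\mu)\ge(1-t)S(\lambda)+tS(\mu)+\tfrac12t(1-t)\|\mu-\lambda\|^2. \tag{4}$$

For $\Lambda_\infty$, associate with $\lambda$ the probability vector $p=(1-\sum_i\lambda_i/c,\ \lambda/c)$. Then $\|\cdot\|$ becomes the $\ell_1$ distance between probability vectors. By Pinsker's inequality, the entropy $S=-\sum_{i=0}^m p_i\ln p_i$ satisfies (4), with $\bar S=\ln(m+1)$.

Define

$$\boxed{\ \Psi(x)=\max_{\lambda\in\Lambda}\left\{\mathcal L(x,\lambda)-\frac{|\nabla\mathcal L(x,\lambda)|^2}{2w(\lambda)}\right\},\qquad w(\lambda)=2L\sqrt{1+S(\lambda)}.\ } \tag{5}$$

The weight $w$ is strictly concave, and $2L\le w\le W:=2L\sqrt{1+\bar S}$.

A constant weight would not work. For the objective $z+y$, the constraints $\pm hy-z\le0$, and $\Lambda_\infty$ with $c=2$, it gives the value $-(1-|h|)^2/(2w(1+h^2))$ at $(h,0,0)$ for $|h|\le1$. This has a kink at $h=0$.

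Let $\psi(x,\lambda)$ denote the expression in braces in (5). It is the minimum over $d$ of

$$K(x,d,\lambda)=\mathcal L(x,\lambda)+\nabla\mathcal L(x,\lambda)^Td+\tfrac12w(\lambda)|d|^2.$$

The function $K$ is concave in $\lambda$ and uniformly strongly convex in $d$. Thus (5) is a concave maximization, and the minimax theorem gives

$$\Psi(x)=\min_d\max_{\lambda\in\Lambda}K(x,d,\lambda). \tag{6}$$

The minimizer $d=d(x)$ is unique. It forms a saddle point with every maximizer $\lambda$ in (5), so that

$$\nabla\mathcal L(x,\lambda)=-w(\lambda)d. \tag{7}$$

In the next three lemmas, (2) holds and $(d,\lambda)$ is such a saddle point.

**Lemma 1.** *We have*

$$\phi(x+d)+\tfrac L2|d|^2\le\Psi(x)\le\phi(x)-L|d|^2. \tag{8}$$

*Moreover, $d=0$ if and only if $x$ is stationary for $\phi$.*

*Proof.* For every $\mu\in\Lambda$, Taylor's theorem and $w\ge2L$ give
$$\Psi(x)\ge K(x,d,\mu)\ge\mathcal L(x+d,\mu)+\tfrac L2|d|^2.$$
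This proves the first inequality. The second follows from $\Psi(x)=\mathcal L(x,\lambda)-\frac12w(\lambda)|d|^2$.

If $d=0$, then $\mathcal L(x,\lambda)=\Psi(x)=\phi(x)$ and $\nabla\mathcal L(x,\lambda)=0$, so $x$ is stationary. Conversely, inserting the multiplier of a stationary point into (5) gives $\Psi(x)\ge\phi(x)$. Then $d=0$ by (8). ∎

**Lemma 2.** *The function $\Psi$ is $C^1$, and*

$$\nabla\Psi(x)=\big(\nabla^2\mathcal L(x,\lambda)-w(\lambda)I\big)d,\qquad |\nabla\Psi(x)|\ge\tfrac12w(\lambda)|d|\ge L|d|. \tag{9}$$

*Proof.* By (7), the vector in (9) equals $\nabla_x\psi(x,\lambda)$. If $d\ne0$, then $K(x,d,\cdot)$ is strictly concave and $\lambda$ is unique. If $d=0$, the vector vanishes for every maximizer. In both cases it depends only on $x$.

This vector is continuous in $x$, because $\Lambda$ is compact and limits of maximizers are maximizers. By Danskin's theorem [2] it is the Gâteaux derivative of $\Psi$, so $\Psi$ is $C^1$. The inequalities follow from $w-L\ge w/2\ge L$. ∎

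**Lemma 3.** *For $\mu\in\Lambda$, put $A(\mu)=L\|\mu-\lambda\|+|w(\mu)-w(\lambda)|$. Then*

$$K(x,d,\mu)\le\Psi(x)-\frac{|d|^2A(\mu)^2}{6W}.$$

*Proof.* Write $w_0=w(\lambda)$, $w_1=w(\mu)$ and $\delta=\|\mu-\lambda\|$. By (4), as $t\downarrow0$,

$$w(\lambda+t(\mu-\lambda))\ge w_0+t\,\frac{w_1^2-w_0^2+2L^2\delta^2}{2w_0}+O(t^2).$$

We have $K(x,d,\cdot)=\alpha+\frac12|d|^2w$ with $\alpha$ affine, and this function is maximal at $\lambda$. Hence

$$\alpha(\mu)-\alpha(\lambda)\le-\frac{|d|^2}{4w_0}\big(w_1^2-w_0^2+2L^2\delta^2\big).$$

Adding $\frac12|d|^2(w_1-w_0)$ gives

$$K(x,d,\mu)-\Psi(x)\le-\frac{|d|^2}{4w_0}\big((w_1-w_0)^2+2L^2\delta^2\big).$$

The last bracket is at least $\frac23A(\mu)^2$ by the Cauchy-Schwarz inequality, and $w_0\le W$. ∎

**Theorem 1.** *Let $f,g$ be $C^2$ and satisfy (2). Then $\Psi$ is $C^1$ and has the following properties.*

*(a) The functions $\Psi$ and $\phi$ have the same stationary points, local minimizers and global minimizers, and they agree at these points. One satisfies QG at a point if and only if the other does.*

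*(b) Suppose that $\nabla^2\mathcal L(\cdot,\lambda)$ is $M$-Lipschitz for all $\lambda\in\Lambda$. On any open convex set where $|d(x)|\le D$, the gradient $\nabla\Psi$ is Lipschitz with constant*

$$\beta=8L\sqrt{1+\bar S}+L+MD.$$

*In particular, for quadratic data and $\Lambda_\infty$, it is Lipschitz on $\mathbb R^n$ with constant $9L\sqrt{1+\ln(m+1)}$.*

By (9), $d$ is locally bounded and tends to zero at stationary points.

*Proof.* (a) Lemmas 1 and 2 identify the stationary points and the values there. Let $x^*$ be one of them. Since $\Psi\le\phi$, minimality and QG at $x^*$ pass from $\Psi$ to $\phi$.

Conversely, $x+d(x)\to x^*$ as $x\to x^*$. Suppose that $\phi(y)\ge\phi(x^*)+\sigma|y-x^*|^2$ near $x^*$, with $\sigma\ge0$. Then (8) gives, near $x^*$,

$$\Psi(x)-\Psi(x^*)\ge\sigma|x+d-x^*|^2+\tfrac L2|d|^2\ge\frac{\sigma L}{2\sigma+L}|x-x^*|^2.$$

For a global minimizer of $\phi$, this holds everywhere with $\sigma=0$.

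(b) We prove that, for all $x$ and $h$,

$$|\Psi(x+h)-\Psi(x)-\nabla\Psi(x)^Th|\le\tfrac12\big(4W+L+M|d|\big)|h|^2. \tag{10}$$

Write $H_\mu=\nabla^2\mathcal L(x,\mu)$. For the upper bound, use the trial step $d-h$ in (6) at the point $x+h$. The derivative in $t$ of
$$\mathcal L(x+th,\mu)+\nabla\mathcal L(x+th,\mu)^T(d-th)$$
is $h^T\nabla^2\mathcal L(x+th,\mu)(d-th)$. Integrating over $[0,1]$ and expanding $|d-h|^2$, we obtain

$$K(x+h,d-h,\mu)\le K(x,d,\mu)+h^T(H_\mu-w(\mu)I)d+\tfrac12(W+L+M|d|)|h|^2.$$

By (3) and (9), the middle term is at most $\nabla\Psi(x)^Th+A(\mu)|d||h|$. Now apply Lemma 3 together with

$$A(\mu)|d||h|-\frac{A(\mu)^2|d|^2}{6W}\le\frac{3W}2|h|^2.$$

Maximizing over $\mu$ gives the upper bound in (10).

For the lower bound, put $e=\nabla\mathcal L(x+h,\lambda)-\nabla\mathcal L(x,\lambda)$. Then $|e|\le L|h|$ and $|e-H_\lambda h|\le\frac M2|h|^2$. By (7),

$$\begin{aligned}\Psi(x+h)\ge\psi(x+h,\lambda)&\ge\Psi(x)-w(\lambda)d^Th-\tfrac L2|h|^2+d^Te-\frac{|e|^2}{2w(\lambda)}\\&\ge\Psi(x)+\nabla\Psi(x)^Th-\tfrac12\big(\tfrac32L+M|d|\big)|h|^2.\end{aligned}$$

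This proves (10). It follows that both functions $\frac\beta2|x|^2\pm\Psi(x)$ are convex on the given set. The Hessians of mollifications of $\Psi$ therefore lie between $-\beta I$ and $\beta I$, and passing to the limit proves the claim. For quadratic data $M=0$, so no bound on $d$ is needed. ∎

We now return to (1). The passage from $\phi$ to (1) is classical [3,9], and we include the short argument.

**Corollary 1.** *Let $f,g$ be $C^2$, let $\Lambda=\Lambda_\infty$, and let $X$ be compact. Assume that, at each $x\in X$ with $\max_i g_i(x)\ge0$, some $u$ satisfies $\nabla g_i(x)^Tu<0$ for all $i$ attaining the maximum. There is $c_0$ such that the following holds for each $c>c_0$ and all sufficiently large $L$.*

*The function $\Psi$ is $C^1$ near $X$, with locally Lipschitz gradient if the Hessians of $f,g$ are locally Lipschitz. A point of $X$ is a Karush-Kuhn-Tucker (KKT) point, a local minimizer, or a local minimizer with QG of (1) if and only if it is, respectively, a stationary point, a local minimizer, or a local minimizer with QG of $\Psi$. At these points $\Psi=f$.*

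The assumption holds on a small closed ball around any point satisfying MFCQ.

*Proof.* Multiply the data by a smooth compactly supported function equal to one near $X$. This changes neither $\phi$ nor $\Psi$ near $X$, and (2) now holds for large $L$. By Theorem 1, it suffices to compare (1) with $\phi$.

By compactness, there is $\nu>0$ such that $|\nabla g(x)\mu|\ge\nu$ whenever $x\in X$ and $\mu$ is a probability vector with $\mu^Tg(x)=\max_ig_i(x)\ge0$. Put $c_0=\max_X|\nabla f|/\nu$.

An infeasible stationary point of $\phi$ in $X$ would satisfy $\nabla f+c\nabla g\,\mu=0$ for such a $\mu$. This is impossible for $c>c_0$. Feasible stationary points are KKT points. Conversely, every KKT multiplier at a point of $X$ has $\sum_i\lambda_i\le c_0$, so KKT points are stationary for $\phi$. Since $\phi=f$ on the feasible set, local minimality and QG pass from $\phi$ to (1).

Now let $x^*\in X$ be a local minimizer of (1), with growth constant $\sigma\ge0$. If no constraint is active, then $\phi=f$ nearby. Otherwise, separation gives a unit vector $u$ with $\nabla g_i(x^*)^Tu\le-\nu$ for all active $i$. Choose $\nu'<\nu$ with $c\nu'>|\nabla f(x^*)|$. For $x$ near $x^*$, the point $\bar x=x+P(x)u/\nu'$ is feasible. Hence, for some $\epsilon>0$ and all $x$ close enough to $x^*$,

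$$\phi(x)\ge f(\bar x)+\epsilon|x-\bar x|\ge f(x^*)+\sigma|\bar x-x^*|^2+\epsilon|x-\bar x|\ge f(x^*)+\sigma|x-x^*|^2.\qquad∎$$

The example of [1, Section 3] has quadratic data and satisfies (2) with $L=4c$. For large $c$, formula (5) therefore gives it a merit function with globally Lipschitz gradient and quadratic growth at the solution.

## 3. Examples That Limit the Smoothness

In this section, $\Psi$ denotes any candidate merit function, not necessarily (5).

### 3.1. A Lower Bound for First-Order Rules

Fix $m\ge3$, $c>0$, $L>0$, and an open ball $U\subset\mathbb R^3$ centered at the origin. The ball may be arbitrarily small. Let $\mathcal P$ be the class of programs (1) in three variables, with $m$ constraints, such that

- $f$ is linear, the $g_i$ are convex polynomials of degree at most two, and (2) holds for $\Lambda_\infty$;
- MFCQ holds at every feasible point;
- there is a unique solution, it lies in $U$ and satisfies QG, and all its multipliers satisfy $\sum_i\lambda_i<c$.

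On this class, (5) is exact at the solution, and its gradient has Lipschitz constant at most $9L\sqrt{1+\ln(m+1)}$.

**Theorem 2.** *Suppose that a first-order rule gives, for every program in $\mathcal P$, a function that is exact at the solution and has a $\beta$-Lipschitz gradient on $U$. Then*

$$\beta\ge\frac L8\sqrt{\lfloor\log_2(m-1)\rfloor}.$$

*Proof.* By scaling $f$ and $g$, we may assume $c=4/3$ and $L=4$. Put $k=\lfloor\log_2(m-1)\rfloor$, take $t>0$ small, and set $D=t\sqrt k$. Let $a,b$ be vectors indexed by $i\in\{-1,1\}^k$, with $|a_i|\le2kt$ and $|b_i|\le1$. Consider the program in $(h,y,z)$

$$\mathrm P(a,b):\qquad\min\ z+\frac y6\quad\text{subject to}\quad D-y\le0,\qquad(a_i+b_ih)y+h^2+y^2-z\le0\quad\text{for all }i.$$

Repeat a quadratic constraint if necessary, so that there are exactly $m$ constraints.

We first check that $\mathrm P(a,b)\in\mathcal P$. In the variables $(h,y)$, the Hessians of the quadratic constraints have eigenvalues in $[1,3]$. This gives convexity and (2). MFCQ holds with the direction $(0,1,Z)$ for large $Z$.

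Let $h^*$ minimize $h^2+D\max_i(a_i+b_ih)$, so that $|h^*|\le D/2$. Put $y^*=D$, and let $z^*=O(t^2)$ be the smallest feasible $z$. At this point, the stationarity equations in $h$ and $z$ have nonnegative solutions $\lambda_i$ supported on the active quadratic constraints, and every solution has sum one. The equation in $y$ then gives the bound constraint the multiplier

$$\tfrac16+2D+\sum_i\lambda_i(a_i+b_ih^*),$$

which lies in $(0,\frac13)$ for small $t$. Thus the point is a solution, it lies in $U$, and its multipliers have sum less than $c$. The Lagrangian Hessian is positive definite in $(h,y)$, and a critical direction with zero $(h,y)$ component is zero. The second-order sufficient condition therefore holds. This gives QG and, by convexity, uniqueness.

At $(h,0,0)$, the $i$th quadratic constraint has value $h^2$ and gradient $(2h,\ a_i+b_ih,\ -1)$. The rule thus sees $a$ and $b$ only through $G=a+hb$. Hence there is a single function $\Theta$ such that

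$$\Psi_{\mathrm P(a,b)}(h,0,0)=\Theta(h,a+hb)\qquad\text{for all these }a,b. \tag{11}$$

The program $\mathrm P(G,0)$ has solution $(0,D,O(t^2))$ and optimal value $v_0+D\max_iG_i$, where $v_0=D/6+D^2$. Exactness and the Lipschitz bound give, for $|h|\le kt$,

$$\Big|\Theta(h,G)-v_0-D\max_iG_i\Big|\le\frac\beta2(h^2+D^2)+O(t^4). \tag{12}$$

Define vectors $b^1,\dots,b^k$ by $b^j_i=i_j$. With independent uniform signs $\epsilon_1,\dots,\epsilon_k$, put

$$h_j=t\sum_{l\le j}\epsilon_l,\qquad G^j=t\sum_{l\le j}\epsilon_lb^l.$$

Condition on the first $j-1$ signs, and apply (11) to the program $\mathrm P(G^{j-1}-h_{j-1}b^j,\ b^j)$. The two possible values of $\Theta(h_j,G^j)$ are the values of its merit function at $(h_{j-1}\pm t,0,0)$. Their mean is therefore at most $\Theta(h_{j-1},G^{j-1})+\beta t^2/2$. Summing over $j$ gives

$$\mathbb E\,\Theta(h_k,G^k)\le\Theta(0,0)+\tfrac12\beta kt^2. \tag{13}$$

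For every choice of signs, the index $i=(\epsilon_1,\dots,\epsilon_k)$ shows that $\max_iG^k_i=kt$. Also $\mathbb Eh_k^2=kt^2$. Applying (12) to both sides of (13), we obtain

$$Dkt\le\beta(D^2+kt^2)+O(t^4).$$

Substituting $D=t\sqrt k$ and letting $t\to0$ gives $\beta\ge\sqrt k/2=L\sqrt k/8$. ∎

The Moreau envelope has constant $2L$ for every $m$. The factor $\sqrt{\log m}$ is therefore the cost of using only values and gradients at the current point.

### 3.2. Other Penalty Functions

For a general $\Lambda$, let $R(\Lambda)$ be the infimum of $\sup_\Lambda S$ over all nonnegative functions $S$ satisfying (4). Requiring continuity does not change this infimum. Indeed, for an interior point $\lambda^\circ$ and $0<\theta<1$, the function $\theta^{-2}S(\lambda^\circ+\theta(\lambda-\lambda^\circ))$ is continuous on $\Lambda$ and satisfies (4). Applying (4) to two points at distance 2 shows that $R(\Lambda)\ge\frac12$.

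**Theorem 3.** *Let $n\ge2$. Let $\beta^*$ be the infimum of all $\beta$ for which some first-order rule has the following properties, for all data of degree at most two satisfying (2):*

1. *$\nabla\Psi$ is $\beta$-Lipschitz on $\mathbb R^n$;*
2. *every global minimizer of $\phi$ is a global minimizer of $\Psi$, with the same value.*

*Then*

$$\frac L2\sqrt{\max\{R(\Lambda)-1,\,0\}}\ \le\ \beta^*\ \le\ 9L\sqrt{R(\Lambda)+1}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, scale to $L=1$, take a rule with constant $\beta>0$, and use only two variables $(h,y)$.

Choose an affine function $s$ with $s(\Lambda)=[-1,1]$, and put $\Lambda_0=\{\lambda\in\Lambda:s(\lambda)=0\}$. For $N>0$ and affine functions $a,b$ with $|b|\le1$ on $\Lambda$, define the data by

$$\mathcal L(h,y,\lambda)=Ns(\lambda)(y-1)+\big(a(\lambda)+h\,b(\lambda)\big)y.$$

They satisfy (2). As in (11), the value of the rule at $(h,0)$ has the form $\Theta_N(h,a+hb)$. For affine $G$, put

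$$\Theta(G)=\liminf_{N\to\infty}\ \inf_h\Theta_N(h,G).$$

Property 1, applied with $a=G-hb$, gives

$$\Theta_N(h+t,G+tb)+\Theta_N(h-t,G-tb)\le2\Theta_N(h,G)+\beta t^2. \tag{14}$$

Next take $a=G$ and $b=0$, and substitute $y=1+u/N$. Then
$$\phi=\max_{\lambda\in\Lambda}\{s(\lambda)u+G(\lambda)(1+u/N)\},$$
which does not depend on $h$. For large $N$, this function is coercive in $u$, uniformly in $N$. Its minimizers therefore satisfy $y\to1$, and its minimum tends to $\min_u\max_\Lambda(su+G)=\max_{\Lambda_0}G$. Properties 1 and 2 now give

$$\max_{\Lambda_0}G\le\Theta(G)\le\max_{\Lambda_0}G+\frac\beta2.$$

Taking the infimum in $h$ and the lower limit in $N$ in (14), we also get

$$\Theta(G+tb)+\Theta(G-tb)\le2\Theta(G)+\beta t^2. \tag{15}$$

On $\Lambda_0$, define $T(\lambda)=\inf_G\{\Theta(G)-G(\lambda)\}$. Then $0\le T\le\beta/2$. Given $\lambda,\mu\in\Lambda_0$, the definition of the norm provides an affine $b$ with $|b|\le1$ on $\Lambda$ and $b(\lambda)-b(\mu)=\|\lambda-\mu\|$. Test $T(\lambda)$ with $G+tb$ and $T(\mu)$ with $G-tb$, apply (15), and minimize over $G$. With $t=\|\lambda-\mu\|/(2\beta)$, this gives

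$$T(\lambda)+T(\mu)\le2T\Big(\frac{\lambda+\mu}2\Big)-\frac{\|\lambda-\mu\|^2}{4\beta}.$$

So $\beta T$ satisfies the midpoint case of (4) on $\Lambda_0$. Bounded midpoint-concave functions on a segment are concave, and hence $\beta T$ satisfies (4) on $\Lambda_0$.

It remains to pass from $\Lambda_0$ to $\Lambda$. Choose $\lambda_\pm\in\Lambda$ with $s(\lambda_\pm)=\pm1$. Let $\bar\lambda$ be their midpoint and $e=\frac12(\lambda_+-\lambda_-)$, so that $\|e\|\le1$. The affine map $B\lambda=\frac12(\lambda+\bar\lambda-s(\lambda)e)$ sends $\Lambda$ into $\Lambda_0$, and

$$\|\lambda-\mu\|^2\le\big(2\|B\lambda-B\mu\|+|s(\lambda)-s(\mu)|\big)^2\le8\|B\lambda-B\mu\|^2+2|s(\lambda)-s(\mu)|^2.$$

Consequently $S=8\beta\,T\circ B+1-s^2$ satisfies (4) on $\Lambda$, with values in $[0,4\beta^2+1]$. Thus $R(\Lambda)\le4\beta^2+1$. ∎

For the $L_1$ penalty function, $\Lambda$ is a cube, which we identify affinely with $[-1,1]^m$. The choice $S=\frac12\sum_i(1-\xi_i^2)$ gives $R\le m/2$. Conversely, (4) lets us move from the center to a vertex one coordinate at a time, lowering any admissible $S$ by at least $\frac12$ at each move. Hence $R=m/2$, and $\beta^*$ has order $L\sqrt m$.

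For the Euclidean penalty function, $\Lambda=\{\lambda\ge0:|\lambda|\le c\}$. The choice $S=2(1-|\lambda|^2/c^2)$ gives $R\le2$, so $\beta^*=O(L)$. In each case, $L$ is the bound (2) for the set $\Lambda$ in question.

### 3.3. An Example Without a Twice Continuously Differentiable Exact Penalty Function

Let $a(s)=e^{-1/s}\sin(1/s)$ for $s>0$, and $a(s)=0$ otherwise. Consider

$$\min_{s,u,v}\ \tfrac12(u^2+v^2)+3uv-a(s)(u+2v)\quad\text{subject to}\quad u\ge0,\ v\ge0. \tag{16}$$

The data are $C^\infty$, and Corollary 1 applies on every compact set.

**Theorem 4.** *No $C^2$ function on a neighborhood of the origin is exact at all local minimizers of (16) in that neighborhood that satisfy QG.*

*Proof.* The function $a$ has nondegenerate local maxima at $s_k=(\pi/4+2\pi k)^{-1}$, with values $a_k\downarrow0$. Put $x_k=(s_k,a_k,0)$ and $x_k'=(s_k,0,2a_k)$.

Both are KKT points, with multipliers $a_k$ and $5a_k$ for the respective active bounds. The reduced Hessians are $\operatorname{diag}(-a_ka''(s_k),1)$ and $\operatorname{diag}(-4a_ka''(s_k),1)$, which are positive definite. Both points are therefore local minimizers with QG. Moreover,

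$$f(x_k)-f(x'_k)=\tfrac32a_k^2=\tfrac3{10}|x_k-x_k'|^2.$$

We now use the trapezoidal estimate, as in [1, (40)]. If $\Psi$ is $C^2$ near the origin, then, as $x,x'\to0$,

$$\Psi(x)-\Psi(x')-\tfrac12\big(\nabla\Psi(x)+\nabla\Psi(x')\big)^T(x-x')=o(|x-x'|^2).$$

Exactness at $x_k$ and $x_k'$ makes the left side equal to $\frac3{10}|x_k-x_k'|^2$, a contradiction. ∎

The obstruction comes from a sequence of minimizers. Theorem 4 does not exclude a $C^2$ merit function near any single one of them.

## 4. Linear Convergence of the Gradient Method

Let $x^*$ satisfy MFCQ and QG. Let $\Psi$ be the function (5), with $c$, $L$ and the cutoff chosen as in Corollary 1 for a small ball around $x^*$.

We use two facts from [1, Theorem 1 and (17)]. For $x$ near $x^*$, let $s$ be the solution and $\eta$ a multiplier of

$$\min_s\ \nabla f(x)^Ts+\tfrac12|s|^2\quad\text{subject to}\quad g(x)+\nabla g(x)^Ts\le0.$$

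Write $g^-=\max\{-g,0\}$. Since $c$ exceeds the sum of every multiplier at $x^*$, there are $c_\sigma,\gamma>0$ such that

$$|s|^2+P(x)+\eta^Tg^-(x)\ge c_\sigma|x-x^*|^2,\qquad\sum_i\eta_i\le c-\gamma. \tag{17}$$

The next proof compares $x$ with its proximal point, in the spirit of [5].

**Lemma 4.** *There is $\kappa$ such that $|x-x^*|\le\kappa|\nabla\Psi(x)|$ near $x^*$.*

*Proof.* Let $v\in\partial\phi(x)$. Since $s$ satisfies the linearized constraints, $\phi(x)+v^Ts\le f(x)+\nabla f(x)^Ts$. The optimality conditions give $\nabla f(x)^Ts=-|s|^2+\eta^Tg(x)$. Hence

$$|s|^2+\gamma P(x)+\eta^Tg^-(x)\le|v||s|.$$

In particular $|s|\le|v|$, so the left side is at most $|v|^2$. By (17), there is $\kappa_0$ such that

$$|x-x^*|\le\kappa_0|v|\qquad\text{for all }x\text{ near }x^*\text{ and }v\in\partial\phi(x). \tag{18}$$

Now let $y$ minimize the strongly convex function $\phi(\cdot)+L|\cdot-x|^2$. Then $2L(x-y)\in\partial\phi(y)$. By (8),

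$$\phi(y)+L|y-x|^2\le\phi(x+d)+L|d|^2\le\Psi(x)+\tfrac L2|d|^2.$$

On the other hand, (7) gives

$$\phi(y)\ge\mathcal L(y,\lambda)\ge\Psi(x)+\tfrac12w(\lambda)|d|^2-w(\lambda)|d||y-x|-\tfrac L2|y-x|^2.$$

Together with (9), these inequalities imply $|y-x|\le2w(\lambda)|d|/L\le4|\nabla\Psi(x)|/L$. Thus $y$ is near $x^*$. Applying (18) at $y$ proves the claim with $\kappa=4/L+8\kappa_0$. ∎

**Theorem 5.** *Assume MFCQ and QG at $x^*$, and let the Hessians of $f,g$ be Lipschitz near $x^*$. With $c$ and $L$ as above, let $\beta$ be a Lipschitz constant of $\nabla\Psi$ near $x^*$. If $x^0$ is close enough to $x^*$, then the iteration $x^{k+1}=x^k-\nabla\Psi(x^k)/\beta$ gives $\Psi(x^k)\to f(x^*)$ Q-linearly and $x^k\to x^*$ R-linearly.*

*Proof.* Near $x^*$, a step lowers $\Psi$ by at least $|\nabla\Psi|^2/(2\beta)$. Lemma 4 gives $\Psi(x)-f(x^*)\le\frac12\beta\kappa^2|\nabla\Psi(x)|^2$. Therefore

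$$\Psi(x^{k+1})-f(x^*)\le\big(1-(\beta\kappa)^{-2}\big)\big(\Psi(x^k)-f(x^*)\big).$$

A step at most doubles the distance to $x^*$. Descent and the quadratic growth of $\Psi$ then keep all iterates in the region where these estimates hold. Quadratic growth also gives the R-linear rate. ∎

## 5. Conclusions

Degeneracy can rule out the classical augmented Lagrangians, but it does not rule out a differentiable exact penalty function. Under MFCQ, with Lipschitz Hessians, formula (5) is exact and $C^{1,1}$ near the solution. Its value requires one concave maximization in the multipliers, and its gradient requires one further Hessian-vector product.

The class $C^{1,1}$ cannot in general be improved to $C^2$. For first-order rules and the $L_\infty$ multiplier set, the worst-case order $L\sqrt{\log m}$ is optimal. We have not determined the best numerical constants, and we have not tested (5) computationally.

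## References

1. M. Anitescu, "Degenerate nonlinear programming with a quadratic growth condition", *SIAM Journal on Optimization* 10 (2000), 1116–1135. Numbering follows Preprint ANL/MCS-P761-0699.
2. J. M. Danskin, *The Theory of Max-Min*, Springer, Berlin, 1967.
3. G. Di Pillo and L. Grippo, "Exact penalty functions in constrained optimization", *SIAM Journal on Control and Optimization* 27 (1989), 1333–1360.
4. M. V. Dolgopolik, "A unified approach to the global exactness of penalty and augmented Lagrangian functions I: Parametric exactness", arXiv:1709.07073.
5. D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods", *Mathematics of Operations Research* 43 (2018), 919–948.
6. R. Estrin, M. P. Friedlander, D. Orban and M. A. Saunders, "Implementing a smooth exact penalty function for general constrained nonlinear optimization", arXiv:1912.02093.
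7. R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in *Integer and Nonlinear Programming*, North-Holland, Amsterdam, 1970.
8. T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth", *Mathematical Programming* 17 (1979), 140–155.
9. S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming", *Mathematical Programming* 17 (1979), 251–269.
10. S.-P. Han and O. L. Mangasarian, "A dual differentiable exact penalty function", *Mathematical Programming* 25 (1983), 293–306.
11. W. Huyer and A. Neumaier, "A new exact penalty function", *SIAM Journal on Optimization* 13 (2003), 1141–1158.
12. S. Lucidi, "New results on a continuously differentiable exact penalty function", *SIAM Journal on Optimization* 2 (1992), 558–574.
13. Yu. Nesterov, "Smooth minimization of non-smooth functions", *Mathematical Programming* 103 (2005), 127–152.
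14. G. Pisier, "Martingales with values in uniformly convex spaces", *Israel Journal of Mathematics* 20 (1975), 326–350.
15. T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing", preprint, 2025.
16. L. Stella, A. Themelis and P. Patrinos, "Forward-backward quasi-Newton methods for nonsmooth optimization problems", *Computational Optimization and Applications* 67 (2017), 443–487.
17. S. J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution", *Computational Optimization and Applications* 11 (1998), 253–275.
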